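# A Short Proof of the c-Separation Theorem for Stationary Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niemiro and Rajkowski showed that c-separation in a local dependence graph implies conditional independence for an ergodic Markov chain in its stationary regime, both at a fixed time and for whole subprocesses. We give a short, self-contained proof. Rerouting one trail shows that the ancestors of the three sets involved fall into two parts with no edge between them. One identity for expectations, shifted in time, shows that the two parts are independent. The argument gives both conclusions at once and works on arbitrary state spaces, without densities. An appendix proves the converse that the same authors conjectured.

**Keywords:** c-separation, stationary Markov chains, ancestral sets, local dependence graphs

## 1. Introduction

Conditional independences in a Bayesian network can be read from its graph in two equivalent ways. One can inspect individual trails, as in d-separation. Alternatively, one can pass to the ancestors of the variables in question and test separation in an undirected graph (Lauritzen et al., 1990). The second description is often the more convenient one in proofs.

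Niemiro and Rajkowski (2023) studied such questions for discrete time processes whose graphs may have cycles. The result they single out as new, their Theorem 3.4, concerns ergodic Markov chains started from the stationary distribution. It derives conditional independence from a condition on trails called c-separation. Their proof builds eight auxiliary sets of nodes to isolate three autonomous blocks. It then factorises the stationary density by iterating an integral equation. The statement about whole subprocesses is left to an analogous argument.

Boege et al. (2024, Theorems 2.1 and 2.3) obtained a counterpart for the stationary distribution of a diffusion, stated in terms of a trek graph. They prove independence of disjoint ancestral sets from the Fokker–Planck equation, and then invoke the equivalence of two Markov properties of bidirected graphs. Recke et al. (2026, Section 3.3) derive marginal independences of this kind for vector autoregressions from cumulants. Drazkowski (2026) reconciles c-separation with trek graph separation and studies its completeness at a fixed time.[^1]

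In this paper we prove the theorem of Niemiro and Rajkowski in full (Theorem 3.2), using no result from the theory of graphical models. We keep their general plan of finding blocks that evolve separately and then using ergodicity, but we replace both steps. The blocks are obtained from connected components (Proposition 3.3). Their independence is proved directly for trajectories, with no equation for the stationary distribution (Proposition 3.4).

The rerouting in the first step is a classical device from the comparison of separation criteria, cf. Lauritzen et al. (1990) and Richardson and Spirtes (2002). The statement of the second step is the analogue for trajectories of Boege et al. (2024, Theorem 2.1). Our contribution is the resulting short proof, all of which is in Section 4.

[^1]: Our account of that paper is based on its abstract, which attributes the soundness of c-separation to earlier work. We claim no priority for the statement of Proposition 3.3 or for the fixed-time part of Theorem 3.5.

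## 2. The setup

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed graph. Cycles are allowed and every node has a self-loop. We write $\mathrm{pa}$, $\mathrm{an}$ and $\mathrm{de}$ for the parents, ancestors and descendants of a node or a set of nodes. Each node counts as its own ancestor and descendant. A set $\mathcal U\subseteq\mathcal V$ is *ancestral* if $\mathrm{pa}(\mathcal U)\subseteq\mathcal U$.

Consider a process $\mathbf X=(X_v(t): v\in\mathcal V,\ t=0,1,\ldots)$, where $X_v(t)$ takes values in an arbitrary measurable space $\mathbb S_v$. For $\mathcal U\subseteq\mathcal V$, the symbol $X_{\mathcal U}(t)$ denotes the state of the nodes of $\mathcal U$ at time $t$, and $\mathbf X_{\mathcal U}$ denotes their whole trajectory. Initial segments of the trajectory are written $\mathbf X_{\mathcal U}(<t)$ and $\mathbf X_{\mathcal U}(\leqslant t)$. The subscript is dropped when $\mathcal U=\mathcal V$.

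**Definition 2.1** *The graph $\mathcal G$ is a **local dependence graph** for $\mathbf X$ if, for all $t>0$ and all measurable $E_v\subseteq\mathbb S_v$, almost surely*

$$
\mathbb P\big(X_v(t)\in E_v\text{ for all }v\in\mathcal V\,\big|\,\mathbf X(<t)\big)=\prod_{v\in\mathcal V}\mathbb P\big(X_v(t)\in E_v\,\big|\,\mathbf X_{\mathrm{pa}(v)}(<t)\big).\tag{1}
$$

As in the proof of Niemiro and Rajkowski, a homogeneous Markov chain with transition kernel $P$ is *ergodic* if its $n$-step transition probabilities converge to the stationary distribution $\pi$. We need only a weak form of this convergence: for every bounded measurable $h$,

$$
P^nh(x)\longrightarrow\int h\,\mathrm d\pi\qquad\text{for }\pi\text{-almost every }x.\tag{2}
$$

Condition (2) holds if $P^n(x,E)\to\pi(E)$ for all $x$ and $E$, because $h$ is a uniform limit of simple functions. In particular it follows from convergence in total variation and, by Scheffé's lemma, from pointwise convergence of the transition densities to the stationary density.

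## 3. Conditional Independence Properties

A *trail* is a sequence of distinct nodes together with a choice of an edge, in either direction, between each two consecutive nodes. An inner node $v$ is a *collider* if both adjacent edges of the trail point at it, as in $\to v\leftarrow$. A *directed path* is a trail whose edges all point forward, and it may consist of a single node. Throughout, $\mathcal A,\mathcal B,\mathcal C$ are disjoint subsets of $\mathcal V$, and $\mathcal C$ may be empty.

**Definition 3.1** (Niemiro and Rajkowski, 2023) *The sets $\mathcal A$ and $\mathcal B$ are **c-separated** by $\mathcal C$, written $\mathcal A\perp_c\mathcal B\,|\,\mathcal C$, if each trail from $\mathcal A$ to $\mathcal B$ has a collider $v$ with $\mathrm{de}(v)\cap\mathcal C=\varnothing$, that is, with $v\notin\mathrm{an}(\mathcal C)$.*

Reversing trails shows that this relation is symmetric in $\mathcal A$ and $\mathcal B$.

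**Theorem 3.2** (Niemiro and Rajkowski, 2023, Theorem 3.4) *Let $\mathbf X$ be a homogeneous ergodic Markov chain that satisfies (1) and starts from its unique stationary distribution $\pi$. If $\mathcal A\perp_c\mathcal B\,|\,\mathcal C$, then*

- $X_{\mathcal A}(t)\perp\!\!\!\perp X_{\mathcal B}(t)\,|\,X_{\mathcal C}(t)$ *for every* $t\geqslant0$,
- $\mathbf X_{\mathcal A}\perp\!\!\!\perp\mathbf X_{\mathcal B}\,|\,\mathbf X_{\mathcal C}$.

The theorem follows from one fact about the graph and one about the chain.

**Proposition 3.3** *If $\mathcal A\perp_c\mathcal B\,|\,\mathcal C$, then there are disjoint ancestral sets $\mathcal U\supseteq\mathcal A$ and $\mathcal W\supseteq\mathcal B$ with $\mathcal C\subseteq\mathcal U\cup\mathcal W$.*

**Example** *In the graph $a\to x\leftarrow y\to z\leftarrow b$, the set $\{x\}$ c-separates $\{a\}$ from $\{b\}$, and we can take $\mathcal U=\{a,x,y\}$ and $\mathcal W=\{b\}$. The set $\{x,y,z\}$ d-separates these nodes but does not c-separate them.*

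**Proposition 3.4** *Let $\mathbf X$ be as in Theorem 3.2. If $\mathcal U$ and $\mathcal W$ are disjoint ancestral sets, then $\mathbf X_{\mathcal U}$ and $\mathbf X_{\mathcal W}$ are independent.*

**Remark** *Uniqueness of $\pi$ cannot replace the convergence (2). Take two nodes $a,b$ with no edge between them, and the transition $(x_a,x_b)\mapsto(1-x_a,1-x_a)$ on $\{0,1\}^2$. The only stationary distribution is uniform on the diagonal. Under it, each coordinate almost surely flips at every step, so (1) holds. Yet $\mathbf X_a=\mathbf X_b$.*

Niemiro and Rajkowski conjectured the following converse in the remark after their theorem. It plays no part in the proof of Theorem 3.2 and is proved in Appendix A.

**Theorem 3.5** *If $\mathcal A$ and $\mathcal B$ are not c-separated by $\mathcal C$, then there is a stationary ergodic Markov chain on a finite state space that satisfies (1) and for which both conclusions of Theorem 3.2 fail.*

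## 4. Proofs

**Proof of Proposition 3.3** Put $\mathcal N=\mathrm{an}(\mathcal A\cup\mathcal B\cup\mathcal C)$. We claim that no trail inside $\mathcal N$ joins $\mathcal A$ to $\mathcal B$.

Otherwise, choose such a trail with the fewest colliders. It has a collider $v\notin\mathrm{an}(\mathcal C)$. Since $v\in\mathcal N$, we may assume by symmetry that there is a directed path $\rho$ from $v$ to $\mathcal B$. Follow the trail from $\mathcal A$ until it first meets $\rho$, which happens at $v$ at the latest, and then follow $\rho$. No node is repeated, so this is again a trail from $\mathcal A$ to $\mathcal B$ inside $\mathcal N$. All its colliders are colliders of the old trail lying strictly before $v$. This contradicts minimality.

Now consider the subgraph induced by $\mathcal N$, ignoring directions. Let $\mathcal U$ be the union of its connected components that meet $\mathcal A$, and let $\mathcal W=\mathcal N\setminus\mathcal U$. By the claim, $\mathcal B\subseteq\mathcal W$. Both sets are ancestral, because $\mathcal N$ is ancestral and no edge joins them. ■

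**Proof of Proposition 3.4** All functions below are real, bounded and measurable. For $t>0$, let $F$ be a function of $\mathbf X_{\mathcal U}(\leqslant t)$ and $G$ a function of $\mathbf X_{\mathcal W}(\leqslant t)$. Let $F'$ and $G'$ be their conditional expectations given $\mathbf X(<t)$. Then, up to null sets,

$$
F'\text{ is a function of }\mathbf X_{\mathcal U}(<t),\quad G'\text{ is a function of }\mathbf X_{\mathcal W}(<t),\quad \mathbb E(FG)=\mathbb E(F'G').\tag{3}
$$

Indeed, suppose first that $F$ is the indicator of $\{\mathbf X_{\mathcal U}(<t)\in D,\ X_v(t)\in E_v\text{ for all }v\in\mathcal U\}$ and that $G$ is an indicator of the same form for $\mathcal W$. Apply (1) with $E_v=\mathbb S_v$ at the nodes not involved. The first two assertions hold because the sets are ancestral. Because the sets are disjoint, (1) also gives $\mathbb E(FG\,|\,\mathbf X(<t))=F'G'$. The monotone class theorem, applied to $F$ and then to $G$, yields (3) in general.

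Using (3) $t$ times, we reach time zero:

$$
\mathbb E(FG)=\mathbb E\big[\,\mathbb E(F\,|\,X(0))\;\mathbb E(G\,|\,X(0))\,\big].\tag{4}
$$

Fix $m\geqslant0$ and functions $f,g$, and apply (4) to

$$
F_n=f\big(X_{\mathcal U}(n),\ldots,X_{\mathcal U}(n+m)\big),\qquad G_n=g\big(X_{\mathcal W}(n),\ldots,X_{\mathcal W}(n+m)\big).
$$

By stationarity, the left side equals $\mathbb E(F_0G_0)$ for every $n$. For the right side, write $\mathbb E(F_0\,|\,X(0))=h(X(0))$. The Markov property and (2) give

$$
\mathbb E(F_n\,|\,X(0))=P^nh(X(0))\longrightarrow\mathbb EF_0\quad\text{almost surely},
$$

and likewise for $G_n$. By bounded convergence, $\mathbb E(F_0G_0)=\mathbb EF_0\,\mathbb EG_0$. Since $m$, $f$ and $g$ are arbitrary, $\mathbf X_{\mathcal U}$ and $\mathbf X_{\mathcal W}$ are independent. ■

**Proof of Theorem 3.2** Take $\mathcal U$ and $\mathcal W$ from Proposition 3.3. By Proposition 3.4, the pairs

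$$
(Y,Y')=(\mathbf X_{\mathcal A},\mathbf X_{\mathcal C\cap\mathcal U})\quad\text{and}\quad(Z,Z')=(\mathbf X_{\mathcal B},\mathbf X_{\mathcal C\cap\mathcal W})
$$

are independent. Hence, for all measurable $D$ and $E$,

$$
\mathbb P(Y\in D,\,Z\in E\,|\,Y',Z')=\mathbb P(Y\in D\,|\,Y')\;\mathbb P(Z\in E\,|\,Z'),
$$

since both sides have the same integral over each event $\{Y'\in D',\,Z'\in E'\}$. Thus $Y$ and $Z$ are conditionally independent given $(Y',Z')=\mathbf X_{\mathcal C}$. This is the second conclusion. The values of the two pairs at time $t$ are also independent, so the same identity gives the first conclusion. ■

## 5. Summary

The table compares the steps of the proof with those of the two closest earlier arguments.

| Step | Niemiro and Rajkowski (2023) | Boege et al. (2024), for diffusions | This paper |
|---|---|---|---|
| Graph | Eight auxiliary sets, with closure and disjointness checks | Separation assumed in the trek graph | One rerouted trail, then connected components |
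| Independence of blocks | Integral equation for the density, marginalised and iterated | Fokker–Planck equation and a uniqueness theorem | Identity (4), shifted in time |
| Conditioning on $\mathcal C$ | Density factorised over three blocks | Cited equivalence of Markov properties | Two independent pairs |
| Whole subprocesses | Left to an analogous argument | Not part of the statement | Proved directly |

The two propositions also explain why only colliders matter in the stationary regime. Each conditional independence given by c-separation comes from the unconditional independence of two subprocesses that never interact.

## Appendix A. Proof of Theorem 3.5

We use the standard device of creating conditional dependence by sums modulo 2. The summands are generated before time zero, so that observing the whole of $\mathbf X_{\mathcal C}$ reveals nothing about them beyond the sums.

**Proof** Take a trail from $c_0\in\mathcal A$ to $c_k\in\mathcal B$ whose colliders, $k-1$ in number, all lie in $\mathrm{an}(\mathcal C)$. Choose descendants $c_1,\ldots,c_{k-1}\in\mathcal C$ of the successive colliders. The colliders cut the trail into $k$ pieces without colliders, and each piece contains a common ancestor of its two ends. So there are nodes

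$$
s_i\in\mathrm{an}(c_{i-1})\cap\mathrm{an}(c_i),\qquad i=1,\ldots,k.
$$

If $c_i=c_j$ for some $i<j$, delete $c_{i+1},\ldots,c_j$ and $s_{i+1},\ldots,s_j$, and renumber. We may therefore assume that the $c_i$ are distinct.

Let $\xi_i(t)$, for $1\leqslant i\leqslant k$ and $t\in\mathbb Z$, be independent fair bits, and put $\xi_0(t)=\xi_{k+1}(t)=0$. All sums of bits are modulo 2. Let $L=|\mathcal V|$. Let $d(u,v)$ be the length of a shortest directed path from $u$ to $v$, or $\infty$ if there is none. Define $X_v(t)$ to consist of

- an entry labelled $(i,j)$ and equal to $\xi_i(t-j)$, for each $1\leqslant i\leqslant k$ and each $j$ with $d(s_i,v)\leqslant j<L$;
- if $v=c_i$, one more entry $Y_i(t)=\xi_i(t-L)+\xi_{i+1}(t-L)$.

This process is stationary, and it obeys the following update rules.

1. An entry $(i,0)$ occurs only at $s_i$ and is a fresh bit.
2. An entry $(i,j)$ at $v$ with $j\geqslant1$ is copied from the previous entry $(i,j-1)$ of a parent of $v$. This parent is $v$ itself if $d(s_i,v)<j$. Otherwise it is the predecessor of $v$ on a fixed shortest path from $s_i$.
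3. The entry $Y_i(t)$ is computed from the entries of $X_{c_i}(t-1)$ with $j=L-1$. The required entries exist because finite distances are at most $L-1$.

These rules define a homogeneous Markov chain satisfying (1). From any initial state, the state after $L+1$ steps is the same function of the fresh bits. Hence $P^n(x,\cdot)=\pi$ for all $x$ and all $n>L$, so the chain is ergodic and $\pi$ is unique.

Write $Y_i=Y_i(0)$. These bits are functions of $\xi_1(-L),\ldots,\xi_k(-L)$, whereas every other entry of $\mathbf X$ is a function of the $\xi_i(t)$ with $t>-L$. The bits $Y_0,\ldots,Y_{k-1}$ are independent and fair, since they determine $\xi_1(-L),\ldots,\xi_k(-L)$ bijectively. Therefore $Y_0$ is independent of $\mathbf X_{\mathcal C}$. On the other hand,

$$
Y_0+Y_k=Y_1+\cdots+Y_{k-1}
$$

is a function of $X_{\mathcal C}(0)$. Thus, given either $X_{\mathcal C}(0)$ or $\mathbf X_{\mathcal C}$, the bit $Y_0$ is fair and is determined by $Y_k$. Since $Y_0$ is an entry of $X_{\mathcal A}(0)$ and $Y_k$ is an entry of $X_{\mathcal B}(0)$, both conditional independences fail. ■
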